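# The sharp coderivative estimate for the Lipschitzian bound of the dual feasible set in infinite linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual of a linear program posed in a real Banach space $X$, with an arbitrary family of inequality constraints having bounded coefficients and with a closed convex constraint cone $Q$. The primal objective is perturbed. Without further assumptions, we compute the exact Lipschitzian bound and the coderivative norm of the dual feasible set mapping. We prove that the coderivative norm is at least $\gamma(Q)$ times the Lipschitzian bound, where $\gamma(Q)\in[0,1]$ is a quantitative Schur constant of the cone, and that this constant is optimal for every individual cone. Hence the two quantities agree for all data if and only if $\gamma(Q)=1$. In a reflexive space this means that the unit vectors of $Q$ form a weakly closed set, whereas in $\ell_1$ it holds for every cone. We also characterize the cones for which the coderivative criterion for the Lipschitz-like property is valid for all data.

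**MSC:** 90C34, 90C48, 90C31, 49J53, 46B20

**Keywords:** Infinite-dimensional programming; Dual feasible set; Lipschitz-like property; Coderivative; Perfect regularity; Quantitative Schur property

## 1. Introduction

Consider the linear optimization problem

$$
P:\quad \operatorname{Sup}\ \langle \bar c^*,x\rangle\quad\text{s.t.}\quad \langle a_t^*,x\rangle\le \bar b_t,\ t\in T,\qquad x\in Q .
$$

Here $Q$ is a closed convex cone in a real Banach space $X$, $T$ is a nonempty set, $\{a_t^*,\ t\in T\}$ is a bounded family in $X^*$, $\bar c^*\in X^*$ and $\bar b\in\ell_\infty(T)$. Let $A:X\to\ell_\infty(T)$ be the bounded operator $Ax:=(\langle a_t^*,x\rangle)_{t\in T}$, and let $Q^\circ:=\{q^*\in X^*:\langle q^*,q\rangle\le0\ \text{for all } q\in Q\}$. The dual of $P$ in the sense of [1] is

$$
D:\quad \operatorname{Inf}\ \langle\mu,\bar b\rangle\quad\text{s.t.}\quad A^*\mu\in\bar c^*-Q^\circ,\qquad \mu\ge0,
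$$

with $\mu\in\ell_\infty(T)^*$. Perturbing $\bar c^*$ gives the *dual feasible set mapping* $\mathcal F_D:X^*\rightrightarrows\ell_\infty(T)^*$,

$$
\mathcal F_D(c^*):=\{\mu\in\ell_\infty(T)^*: A^*\mu\in\bar c^*+c^*-Q^\circ,\ \mu\ge0\}.
$$

Our subject is the relation between its exact Lipschitzian bound $\operatorname{lip}\mathcal F_D(0,\hat\mu)$ and its coderivative norm $\|D^*\mathcal F_D(0,\hat\mu)\|$ at a point $\hat\mu\in\mathcal F_D(0)$.

For the primal feasible set under right-hand side perturbations, the two corresponding numbers always coincide; see Cánovas et al. [2], Ioffe [3] and [4, Theorem 8]. The dual problem was studied by López, Ridolfi and Vera de Serio [4] under the following condition.

**(A)** There are a closed set $\widetilde Q$ with $Q=\mathbb R_+\widetilde Q$, a functional $\bar x^*$ of norm one, and $r,R>0$ such that $r\le\langle\bar x^*,q\rangle\le\|q\|\le R$ for all $q\in\widetilde Q$.

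They proved [4, Theorems 15 and 18] that both numbers vanish at strong Slater points, and that at the other feasible points

$$
r\Delta\le\|D^*\mathcal F_D(0,\hat\mu)\|\le\operatorname{lip}\mathcal F_D(0,\hat\mu)\le R\Delta, \tag{1}
$$

where $\Delta$ is computed from a characteristic set of the dual system. They also obtained [4, Theorem 19(ii)] the equality

$$
\operatorname{lip}\mathcal F_D(0,\hat\mu)=\|D^*\mathcal F_D(0,\hat\mu)\| \tag{2}
$$

when $\operatorname{dom}\mathcal F_D$ has nonempty interior and the unit vectors of $Q$ form a weak\* closed subset of $X^{**}$. Whether (2) can fail under (A) is not decided there.

The closest general results concern convex multifunctions. Ioffe and Sekiguchi [5] and Mordukhovich and Nghia [6] expressed the regularity modulus as a limit of approximate dual quantities. Equality with the coderivative norm is called *perfect regularity* in [5], and the sufficient condition in [5, Proposition 5] is the source of (2) in [4]. These results do not identify the cones for which (2) holds, nor the size of the gap when it fails.

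We answer both questions for every closed convex cone in every real Banach space. Let

$$
\gamma(Q):=\inf\Big\{\sup_{\|x^*\|\le1}\ \limsup_{n\to\infty}\,\langle x^*,q_n\rangle:\ q_n\in Q,\ \|q_n\|=1\Big\},
$$

with $\gamma(\{0\}):=1$. The main result, Theorem 8, gives

$$
\gamma(Q)\operatorname{lip}\mathcal F_D(0,\hat\mu)\le\|D^*\mathcal F_D(0,\hat\mu)\|\le\operatorname{lip}\mathcal F_D(0,\hat\mu), \tag{3}
$$

with the convention $0\cdot\infty=0$. It also shows that, *for each given cone*, no larger constant in $[0,1]$ is valid for all choices of $T$, $(a_t^*)$, $\bar c^*$ and $\hat\mu$. The optimal constant is determined as well when the slack $A^*\hat\mu-\bar c^*$ is prescribed.

Under (A) one has $\gamma(Q)\ge r/R$. Thus (3) refines the comparison that follows from (1), and it needs neither a pointed cone nor a Slater condition. In reflexive spaces, the weak closedness hypothesis of [4] turns out to be necessary and sufficient for (2) to hold for all data. In $\ell_1$, (2) holds for all cones and all data. On the other hand, (2) can fail in $\ell_2$ with a single constraint, even under (A) and the strong Slater condition.

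Section 2 fixes the notation. Section 3 introduces the sets on which our formulas are based. Section 4 studies $\gamma(Q)$ and proves the results on sequences that are needed for optimality. Section 5 contains the exact formulas, the coderivative criterion and the main theorem, followed by examples.

## 2. Notation and basic definitions

We write $\mathbb B_Z$ and $\mathbb S_Z$ for the closed unit ball and the unit sphere of a Banach space $Z$, and we regard $Z$ as a subspace of $Z^{**}$. For $\Omega\subset Z$, the symbol $\operatorname{cl}^*\Omega$ denotes the weak\* closure of $\Omega$ in $Z^{**}$. The *barrier cone* of $\Omega$ is the set of all $z^*\in Z^*$ that are bounded above on $\Omega$. We put $[y]_+:=\max\{y,0\}$.

The space $\ell_\infty(T)^*$ is identified with the bounded finitely additive measures on the subsets of $T$, with the variation norm. The Dirac measure at $t$ is $\delta_t$, and $\mathbf 1\in\ell_\infty(T)$ is the constant function one.

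A mapping $\mathcal M:Z\rightrightarrows Y$ is *Lipschitz-like* around $(\hat z,\hat y)\in\operatorname{gph}\mathcal M$ with modulus $\ell\ge0$ if

$$
\mathcal M(z)\cap V\subset\mathcal M(u)+\ell\|z-u\|\mathbb B_Y\qquad\text{for all } z,u\in U,
$$

for some neighborhoods $U$ of $\hat z$ and $V$ of $\hat y$. The *exact Lipschitzian bound* $\operatorname{lip}\mathcal M(\hat z,\hat y)$ is the infimum of these moduli, and it is $+\infty$ if there is none.

The graph of $\mathcal F_D$ is convex, so its *coderivative* [7] is described by the normal cone of convex analysis. That is, $x^{**}\in D^*\mathcal F_D(0,\hat\mu)(b^{**})$ if and only if

$$
\langle x^{**},c^*\rangle\le\langle b^{**},\mu-\hat\mu\rangle\qquad\text{for all }(c^*,\mu)\in\operatorname{gph}\mathcal F_D. \tag{4}
$$

Its norm is

$$
\|D^*\mathcal F_D(0,\hat\mu)\|:=\sup\{\|x^{**}\|: x^{**}\in D^*\mathcal F_D(0,\hat\mu)(b^{**}),\ \|b^{**}\|\le1\}.
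$$

Under (A), a measure $\mu\ge0$ is a *strong Slater point* if $\inf_{q\in\widetilde Q}\{\langle\mu,Aq\rangle-\langle\bar c^*,q\rangle\}>0$. This notion serves only for comparison with [4].

## 3. The dual feasible set mapping

**Definition 1.** By *data* for the cone $Q$ we mean a nonempty set $T$, a bounded family $\{a_t^*,\ t\in T\}\subset X^*$, a functional $\bar c^*\in X^*$ and a point $\hat\mu\in\mathcal F_D(0)$. Their *slack* is
$$s^*:=A^*\hat\mu-\bar c^*\in-Q^\circ.$$

Fix such data. For $q\in Q$, let $b(q):=\max\{Aq,-\mathbf 1\}\in\ell_\infty(T)$ and

$$
g(q):=\langle\hat\mu,b(q)\rangle-\langle\bar c^*,q\rangle=\langle s^*,q\rangle+\int_T[-\langle a_t^*,q\rangle-1]_+\,\hat\mu(dt). \tag{5}
$$

So $g(q)$ is the difference between the dual objective at $\hat\mu$ and the primal objective at $q$ when the right-hand side is $b(q)$. Both terms on the right of (5) are nonnegative, continuous and convex on $Q$. For $\varepsilon\ge0$, define

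$$
L_\varepsilon:=\{q\in Q: Aq\le\mathbf 1,\ g(q)\le\varepsilon\}.
$$

These sets are closed and convex, contain $0$, and shrink as $\varepsilon\downarrow0$. We also put

$$
L_*:=\bigcap_{\varepsilon>0}\operatorname{cl}^*L_\varepsilon\subset X^{**}.
$$

**Lemma 1.** *Let $\varepsilon>0$ and $c^*\in X^*$.*

(i) *If $q\in L_\varepsilon$ and $\mu\in\mathcal F_D(c^*)$, then $\|b(q)\|\le1$ and*
$$
\langle c^*,q\rangle\le\langle\mu-\hat\mu,b(q)\rangle+g(q)\le\|\mu-\hat\mu\|+\varepsilon. \tag{6}
$$

(ii) *If $\langle c^*,q\rangle<\varepsilon$ for all $q\in L_\varepsilon$, then some $\mu\in\mathcal F_D(c^*)$ satisfies $\|\mu-\hat\mu\|\le\varepsilon$.*

**Proof.** (i) We have $-\mathbf 1\le b(q)\le\mathbf 1$ and $\langle\bar c^*+c^*,q\rangle\le\langle\mu,Aq\rangle\le\langle\mu,b(q)\rangle$. Now (6) follows from (5).

(ii) The set $V:=\{\mu\ge0:\|\mu-\hat\mu\|\le\varepsilon\}$ is convex and weak\* compact. Hence
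$$G:=\mathcal F_D^{-1}(V)=A^*V-\bar c^*+Q^\circ$$
is convex and weak\* closed, and it contains $0$. Suppose that $c^*\notin G$. By separation, there is $q\in X$ with
$$0\le\sup_{x^*\in G}\langle x^*,q\rangle<\langle c^*,q\rangle,$$
and we may scale $q$ so that $\langle c^*,q\rangle=\varepsilon$. Since $G+Q^\circ\subset G$, the bipolar theorem gives $q\in Q$. Moreover,

$$
\langle s^*,q\rangle+\langle\mu-\hat\mu,Aq\rangle<\varepsilon\qquad\text{for all }\mu\in V. \tag{7}
$$

Taking $\mu=\hat\mu+\varepsilon\delta_t$ in (7), for each $t\in T$, shows that $Aq\le\mathbf 1$.

Let $E:=\{t:\langle a_t^*,q\rangle<-1\}$, $\hat\mu_E:=\hat\mu(\cdot\cap E)$ and $m:=\hat\mu(E)$. Then $\|\hat\mu_E\|=m$ and $\langle\hat\mu_E,Aq\rangle\le-m$. If $m\ge\varepsilon$, the measure $\hat\mu-(\varepsilon/m)\hat\mu_E$ belongs to $V$ and violates (7). Therefore $m<\varepsilon$ and $\hat\mu-\hat\mu_E\in V$. For this measure, (7) yields

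$$
g(q)=\langle s^*,q\rangle-\langle\hat\mu_E,Aq\rangle-m<\varepsilon.
$$

Thus $q\in L_\varepsilon$ and $\langle c^*,q\rangle=\varepsilon$, contrary to the hypothesis. $\square$

## 4. Some results on bounded sequences

For a bounded sequence $(x_n)$ in $X$, put

$$
\omega(x_n):=\sup_{\|x^*\|\le1}\limsup_{n\to\infty}\,\langle x^*,x_n\rangle.
$$

By weak\* compactness, $\omega(x_n)$ is the supremum of the norms of the weak\* cluster points of $(x_n)$ in $X^{**}$. It does not increase on passing to a subsequence.

**Definition 2.** For $s^*\in-Q^\circ$, let

$$
\gamma(Q,s^*):=\inf\{\omega(q_n):\ (q_n)\subset Q\cap\mathbb S_X,\ \langle s^*,q_n\rangle\to0\},
$$

with $\gamma(Q,s^*):=1$ if there is no such sequence.

Clearly $0\le\gamma(Q)=\gamma(Q,0)\le\gamma(Q,s^*)\le1$.

For $Q=X$ this constant is known in Banach space theory. Kalenda and Spurný [8] introduced the *$c$-Schur property*, for $c\ge1$. By Kalenda [9, Proposition 5.1], $X$ has this property if and only if
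$$\limsup_n\|x_n\|\le c\,\omega(x_n)$$
for every bounded sequence $(x_n)$ in $X$. The space $\ell_1$ has the $1$-Schur property [8, Theorem 1.3].

**Proposition 2.** *Let $Q\ne\{0\}$.*

(i) *$\gamma(Q)\ge\operatorname{dist}(0,\operatorname{cl}^*(Q\cap\mathbb S_X))$, with equality if $X$ is reflexive.*

(ii) *If* (A) *holds, then $\gamma(Q)\ge r/R$.*

(iii) *$\gamma(Q)\ge\gamma(X)$, and $\gamma(X)\ge1/c$ if and only if $X$ has the $c$-Schur property.*

**Proof.** (i) Every cluster point of a sequence in $Q\cap\mathbb S_X$ lies in $\operatorname{cl}^*(Q\cap\mathbb S_X)$, which gives the inequality. In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set [10]. This gives the reverse inequality.

(ii) Condition (A) implies $\langle\bar x^*,q\rangle\ge(r/R)\|q\|$ for all $q\in Q$.

(iii) The first assertion is immediate, and so is the inequality $\gamma(X)\ge1/c$ for a $c$-Schur space. For the converse, take a bounded sequence with $\limsup_n\|x_n\|>0$, pass to a subsequence along which this upper limit is a limit, and normalize it. $\square$

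The next lemma is not new. It is a one-sided form of the Ramsey argument behind Elton's near unconditionality [11] and the convex unconditionality of Argyros, Mercourakis and Tsarpalias [12, Section 1]. We prove the version that we need.

We use the Galvin–Prikry theorem [13]: if $\mathcal A$ is a family of infinite subsets of $\mathbb N$ that is Borel in the product topology, then every infinite set has an infinite subset whose infinite subsets are either all in $\mathcal A$ or all outside $\mathcal A$.

**Lemma 3.** *Let $(u_n)$ be weakly null in $X$, and let $\sigma,\eta>0$. There is an infinite set $I\subset\mathbb N$ with the following property. If $F\subset I$ is finite and some $x^*\in\mathbb B_{X^*}$ satisfies $\langle x^*,u_n\rangle\ge\sigma$ for all $n\in F$, then some $y^*\in\mathbb B_{X^*}$ satisfies*

$$
\langle y^*,u_n\rangle\ge\sigma\quad(n\in F),\qquad\langle y^*,u_n\rangle\ge-\eta\quad(n\in I).
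$$

**Proof.** For $K\subset\mathbb B_{X^*}$ and a finite set $F\subset\mathbb N$, write
$$K[F]:=\{x^*\in K:\langle x^*,u_n\rangle\ge\sigma\text{ for all }n\in F\}.$$
Call an infinite set $\{n_0<n_1<\cdots\}$ *$K$-good* if, for every $k\ge0$, the set $K[\{n_1,\dots,n_k\}]$ is either empty or contains some $y^*$ with $\langle y^*,u_{n_0}\rangle\ge-\eta$. Failure of this property is witnessed by a finite initial segment, so the $K$-good sets form a closed family.

We claim that every infinite set $N=\{p_1<p_2<\cdots\}$ has a $K$-good subset. Suppose not, and fix $m\in\mathbb N$. For each $i\le m$, the set $\{p_i,p_{m+1},p_{m+2},\dots\}$ is not $K$-good. So there is $k_i\ge0$ such that $K[\{p_{m+1},\dots,p_{m+k_i}\}]$ is nonempty and $\langle\cdot,u_{p_i}\rangle<-\eta$ on it. These $m$ sets are nested, hence they have a common point $x_m^*$. A weak\* cluster point $x^*$ of $(x_m^*)$ then satisfies $\langle x^*,u_{p_i}\rangle\le-\eta$ for all $i$. This is impossible, because $(u_n)$ is weakly null.

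By the claim and the Galvin–Prikry theorem, given finitely many sets $K$, every infinite set has an infinite subset all of whose infinite subsets are good for each of these $K$.

Now choose recursively infinite sets $N_k$, with $m_k:=\min N_k$ and $N_{k+1}\subset N_k\setminus\{m_k\}$, as follows. Put
$$K_k:=\{x^*\in\mathbb B_{X^*}:\langle x^*,u_{m_i}\rangle\ge-\eta\text{ for all }i<k\},$$
and require that all infinite subsets of $N_k$ be $K_k[E]$-good for every $E\subset\{m_1,\dots,m_{k-1}\}$. Let $I:=\{m_1,m_2,\dots\}$.

Let $F\subset I$ be finite with $K_1[F]\ne\emptyset$. We show by induction that $K_k[F]\ne\emptyset$ for all $k$. Assume this for some $k$. If $m_k\in F$, then $K_{k+1}[F]=K_k[F]$. Otherwise, put $E:=F\cap\{m_1,\dots,m_{k-1}\}$. The set $\{m_k\}\cup(F\setminus E)$ is an initial segment of an infinite subset of $N_k$, and that subset is $K_k[E]$-good. Hence $(K_k[E])[F\setminus E]=K_k[F]$ contains a point of $K_{k+1}$, and $K_{k+1}[F]\neq\emptyset$.

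The sets $K_k[F]$ are nested and weak\* compact. Any $y^*$ in their intersection has the required properties. $\square$

The following lemma is the key to the optimality of $\gamma$. It provides countably many functionals that are almost nonnegative on a sequence, and that suffice to push every element of $\mathbb B_{X^*}$ below a prescribed level on the whole sequence.

**Lemma 4.** *Let $(q_n)\subset\mathbb S_X$, $\beta>\omega(q_n)$ and $0<\eta\le1$. After passing to a subsequence of $(q_n)$, there is a bounded sequence $(w_j^*)$ in $X^*$ such that:*

(a) *$\langle w_j^*,q_n\rangle\ge-\eta$ for all $j$ and $n$;*

(b) *$\lim_n\langle w_j^*,q_n\rangle=0$ for every $j$;*

(c) *for every $x^*\in\mathbb B_{X^*}$ there is $j$ such that $\langle x^*-w_j^*,q_n\rangle\le\beta+\eta$ for all $n$.*

**Proof.** For $x^*\in\mathbb B_{X^*}$, the set $F(x^*):=\{n:\langle x^*,q_n\rangle>\beta\}$ is finite. It is always understood relative to the current subsequence. It suffices to obtain (a), (b) and

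(c′) for every $x^*\in\mathbb B_{X^*}$ there is $j$ such that $\langle w_j^*,q_n\rangle\ge1$ for all $n\in F(x^*)$.

Indeed, $\langle x^*-w_j^*,q_n\rangle$ is then at most $0$ for $n\in F(x^*)$, and by (a) it is at most $\beta+\eta$ for the remaining $n$. We distinguish two cases.

*Case 1: $(q_n)$ has a weak\* cluster point $z^{**}\notin X$.* We use a triangular construction of the kind introduced by James [14]. Let $d:=\operatorname{dist}(z^{**},X)>0$. If $Y\subset X$ is a finite-dimensional subspace, the restriction of $z^{**}$ to $Y^\perp\subset X^*$ has norm $\operatorname{dist}(z^{**},Y)\ge d$. So some $f^*\in Y^\perp$ satisfies $\langle z^{**},f^*\rangle=2$ and $\|f^*\|\le3/d$.

Recursively, choose such an $f_k^*$ vanishing at $q_{n_1},\dots,q_{n_{k-1}}$, and then choose $n_k>n_{k-1}$ with

$$
|\langle f_i^*,q_{n_k}\rangle-2|\le\frac{\eta}{2k},\qquad i=1,\dots,k.
$$

Put $w_j^*:=f_1^*-f_{j+1}^*$. Then $\|w_j^*\|\le6/d$, and

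$$
\langle w_j^*,q_{n_k}\rangle\ge1\quad\text{if }k\le j,\qquad|\langle w_j^*,q_{n_k}\rangle|\le\eta/k\quad\text{if }k>j.
$$

This gives (a), (b) and (c′) for the subsequence $(q_{n_k})$.

*Case 2: all weak\* cluster points of $(q_n)$ lie in $X$.* Then $\{q_n\}$ is relatively weakly compact. By the Eberlein–Šmulian theorem, we may assume that $q_n\to q$ weakly. Put

$$
u_n:=q_n-q,\qquad\sigma:=\beta-\|q\|>0,\qquad\eta':=\eta\sigma/4.
$$

Choose $e\in\mathbb B_X$ and $h^*\in\mathbb B_{X^*}$ with $\langle h^*,q\rangle e=q$. If $q\ne0$, take $e=q/\|q\|$ and a norming functional of $q$; if $q=0$, take both equal to zero. Passing to a further subsequence, we may assume that $|\langle h^*,u_n\rangle|\le\eta'$ for all $n$, and that the conclusion of Lemma 3 holds for $\sigma$ and $\eta'$ with $I=\mathbb N$.

The family of finite sets $\{F(x^*):x^*\in\mathbb B_{X^*}\}$ is countable. Enumerate it as $(F_j)$, with repetitions if necessary. If $F_j=F(x^*)$, then $\langle x^*,u_n\rangle>\sigma$ for $n\in F_j$. So there is $y_j^*\in\mathbb B_{X^*}$ with $\langle y_j^*,u_n\rangle\ge\sigma$ for $n\in F_j$ and $\langle y_j^*,u_n\rangle\ge-\eta'$ for all $n$. Define

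$$
w_j^*:=\frac2\sigma\big(y_j^*-\langle y_j^*,e\rangle h^*\big).
$$

Then $\|w_j^*\|\le4/\sigma$ and $\langle w_j^*,q\rangle=0$. Hence $\langle w_j^*,q_n\rangle=\langle w_j^*,u_n\rangle\to0$, which is (b). Finally,

$$
\langle w_j^*,q_n\rangle\ge\frac2\sigma\big(\langle y_j^*,u_n\rangle-\eta'\big).
$$

The right-hand side is at least $-4\eta'/\sigma=-\eta$ for all $n$, and at least $2-\eta/2\ge1$ for $n\in F_j$. This proves (a) and (c′). $\square$

## 5. Lipschitzian stability of the dual feasible set mapping

Throughout this section, $Q$ is an arbitrary closed convex cone in a real Banach space $X$.

### 5.1. Exact formulas for the Lipschitzian bound and the coderivative norm

The first formula is an explicit counterpart, in terms of the data of $D$, of the limit formulas in [5,6]. We give a direct proof, whose second half uses the convexity argument of Robinson [15].

**Theorem 5.** *For all data,*

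$$
\operatorname{lip}\mathcal F_D(0,\hat\mu)=\lim_{\varepsilon\downarrow0}\ \sup_{q\in L_\varepsilon}\|q\|, \tag{8}
$$

*where the value $+\infty$ is allowed.*

**Proof.** Write $\ell_\varepsilon:=\sup_{q\in L_\varepsilon}\|q\|$. The limit in (8) is $\inf_{\varepsilon>0}\ell_\varepsilon$.

Suppose that $\mathcal F_D$ is Lipschitz-like around $(0,\hat\mu)$ with modulus $\ell$. Then there is $\rho>0$ such that, whenever $\|c^*\|\le\rho$, some $\mu\in\mathcal F_D(c^*)$ satisfies $\|\mu-\hat\mu\|\le\ell\rho$. By (6), $\rho\|q\|\le\ell\rho+\varepsilon$ for all $q\in L_\varepsilon$. Hence $\inf_\varepsilon\ell_\varepsilon\le\ell$.

Conversely, let $\varepsilon>0$ and $\ell_\varepsilon<\ell<\infty$, and put $\rho:=\varepsilon/\ell$. By Lemma 1(ii), for every $e^*\in\rho\mathbb B_{X^*}$ the set $\mathcal F_D(e^*)$ contains a point within distance $\varepsilon$ of $\hat\mu$.

Fix $0<\tau<\rho$. Take distinct $c^*,d^*\in\tau\mathbb B_{X^*}$, and $\mu\in\mathcal F_D(d^*)$ with $\|\mu-\hat\mu\|\le\tau$. Put

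$$
h:=\|c^*-d^*\|,\qquad e^*:=c^*+\frac{\rho-\tau}{h}(c^*-d^*),\qquad\lambda:=\frac h{h+\rho-\tau}.
$$

Then $\|e^*\|\le\rho$ and $c^*=(1-\lambda)d^*+\lambda e^*$. Choose $\mu'\in\mathcal F_D(e^*)$ with $\|\mu'-\hat\mu\|\le\varepsilon$. By convexity of the graph, $\mu+\lambda(\mu'-\mu)\in\mathcal F_D(c^*)$, and

$$
\|\lambda(\mu'-\mu)\|\le\frac{\varepsilon+\tau}{\rho-\tau}\,\|c^*-d^*\|.
$$

Thus $\operatorname{lip}\mathcal F_D(0,\hat\mu)\le(\varepsilon+\tau)/(\rho-\tau)$. Letting $\tau\downarrow0$ gives $\operatorname{lip}\mathcal F_D(0,\hat\mu)\le\ell$. $\square$

**Theorem 6.** *For all data, the union of the sets $D^*\mathcal F_D(0,\hat\mu)(b^{**})$ over $\|b^{**}\|\le1$ equals $L_*$. Consequently,*

$$
\|D^*\mathcal F_D(0,\hat\mu)\|=\sup_{x^{**}\in L_*}\|x^{**}\|. \tag{9}
$$

**Proof.** Let $x^{**}\in L_*$. There is a net $(q_\nu)$ in $L_1$ that weak\* converges to $x^{**}$ and satisfies $g(q_\nu)\to0$. Passing to a subnet, we may assume that $b(q_\nu)$ weak\* converges to some $b^{**}\in\ell_\infty(T)^{**}$ with $\|b^{**}\|\le1$. Taking limits in the first inequality of (6) gives (4).

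Conversely, assume (4) with $\|b^{**}\|\le1$, and suppose that $x^{**}\notin\operatorname{cl}^*L_\varepsilon$ for some $\varepsilon>0$. Since $L_\varepsilon$ is convex and contains $0$, separation and scaling provide $c^*\in X^*$ with

$$
\sup_{q\in L_\varepsilon}\langle c^*,q\rangle<\varepsilon<\langle x^{**},c^*\rangle.
$$

Lemma 1(ii) gives $\mu\in\mathcal F_D(c^*)$ with $\|\mu-\hat\mu\|\le\varepsilon$. Then (4) yields $\langle x^{**},c^*\rangle\le\varepsilon$, a contradiction. $\square$

**Remark 1.** If $X$ is reflexive, then $L_*=L_0$. In any $X$, if $\mathcal F_D$ is Lipschitz-like around $(0,\hat\mu)$, the sets $\operatorname{cl}^*L_\varepsilon$ are weak\* compact for small $\varepsilon$. In that case (9) becomes

$$
\|D^*\mathcal F_D(0,\hat\mu)\|=\sup_{\|x^*\|\le1}\ \lim_{\varepsilon\downarrow0}\ \sup_{q\in L_\varepsilon}\langle x^*,q\rangle.
$$

Interchanging the first supremum and the limit produces (8).

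### 5.2. Characterization of the Lipschitz-like property

The criterion in statement (iii) below was proved in [4, Theorem 16] for cones spanned by a closed bounded set whose closed convex hull misses the origin. Such cones satisfy (A), and hence statement (i). Recall that $X$ is an *Asplund space* if each of its separable subspaces has a separable dual.

**Theorem 7.** *Consider the following statements.*

(i) *$Q\cap\mathbb S_X$ contains no weakly null sequence.*

(ii) *Every subset of $Q$ whose barrier cone is norm dense in $X^*$ is bounded.*

(iii) *For all data, $\mathcal F_D$ is Lipschitz-like around $(0,\hat\mu)$ if and only if $D^*\mathcal F_D(0,\hat\mu)(0)=\{0\}$.*

*Then* (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii). *If $X$ is an Asplund space, the three statements are equivalent.*

**Proof.** By (4) and the Hahn–Banach theorem, $D^*\mathcal F_D(0,\hat\mu)(0)=\{0\}$ if and only if the convex cone $\mathbb R_+\operatorname{dom}\mathcal F_D$ is norm dense in $X^*$. In particular, the "only if" part of (iii) always holds.

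(i) $\Rightarrow$ (ii). Suppose that $\Omega\subset Q$ has a dense barrier cone and contains points $z_n$ with $\|z_n\|\to\infty$. Put $q_n:=z_n/\|z_n\|$. Then $\limsup_n\langle x^*,q_n\rangle\le0$ for all $x^*$ in the barrier cone, and by density for all $x^*\in X^*$. So $(q_n)$ is weakly null.

(ii) $\Rightarrow$ (iii). By (6), the barrier cone of $L_1$ contains $\mathbb R_+\operatorname{dom}\mathcal F_D$. If the latter cone is dense, then $L_1$ is bounded, and Theorem 5 applies.

(iii) $\Rightarrow$ (ii). Let $\Omega\subset Q$ have a dense barrier cone. Take
$$T:=\{t\in\mathbb B_{X^*}:\langle t,q\rangle\le1\text{ for all }q\in\Omega\},\qquad a_t^*:=t,\qquad\bar c^*:=0,\qquad\hat\mu:=0.$$
Since $\lambda\delta_t\in\mathcal F_D(\lambda t)$ for $\lambda\ge0$, the domain of $\mathcal F_D$ contains $\mathbb R_+T$, which is the barrier cone of $\Omega$. By (iii) and Theorem 5, some $L_\varepsilon$ is bounded. Here $g=0$, so $\Omega\subset L_\varepsilon$.

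(ii) $\Rightarrow$ (i) for an Asplund space. Suppose that $(q_n)\subset Q\cap\mathbb S_X$ is weakly null. Let $Y$ be its closed linear span, and let $(f_j^*)$ be dense in $Y^*$. After passing to a subsequence, $|\langle f_j^*,q_n\rangle|\le1/n$ whenever $j\le n$. The barrier cone of the unbounded set $\{nq_n:n\in\mathbb N\}$ then contains every extension to $X$ of every $f_j^*$. By the Hahn–Banach theorem these extensions are dense in $X^*$, so (ii) fails. $\square$

### 5.3. The sharp coderivative estimate

We can now prove the main result. As before, $0\cdot\infty=0$.

**Theorem 8.** *Let $Q$ be a closed convex cone in a real Banach space $X$, and let $s^*\in-Q^\circ$.*

(i) *For all data with slack $s^*$,*
$$
\gamma(Q,s^*)\operatorname{lip}\mathcal F_D(0,\hat\mu)\le\|D^*\mathcal F_D(0,\hat\mu)\|\le\operatorname{lip}\mathcal F_D(0,\hat\mu).
$$

(ii) *If $\gamma(Q,s^*)<\theta<1$, there are data with slack $s^*$ such that*
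$$
\operatorname{lip}\mathcal F_D(0,\hat\mu)=1\qquad\text{and}\qquad\|D^*\mathcal F_D(0,\hat\mu)\|\le\theta.
$$
*The measure $\hat\mu$ can be taken to be a countable convex combination of Dirac measures. If $X$ is separable, $T$ can be taken countable.*

*In particular,* (3) *holds for all data, and $\gamma(Q)$ is the largest constant in $[0,1]$ with this property.*

**Proof.** (i) The second inequality follows from (8) and (9), because passing to the weak\* closure does not increase the supremum of the norm.

For the first inequality, let $0<\lambda<\operatorname{lip}\mathcal F_D(0,\hat\mu)$; if there is no such $\lambda$, there is nothing to prove. By (8), each $L_{1/n}$ contains a vector of norm greater than $\lambda$. Since $L_{1/n}$ is convex and contains $0$, there is $q_n\in Q\cap\mathbb S_X$ with $\lambda q_n\in L_{1/n}$. By (5),
$$0\le\lambda\langle s^*,q_n\rangle\le1/n,$$
so $\omega(q_n)\ge\gamma(Q,s^*)$. If $x^{**}$ is a weak\* cluster point of $(q_n)$, then $\lambda x^{**}\in L_*$. Hence (9) gives

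$$
\|D^*\mathcal F_D(0,\hat\mu)\|\ge\lambda\,\omega(q_n)\ge\lambda\,\gamma(Q,s^*).
$$

Now let $\lambda$ increase to $\operatorname{lip}\mathcal F_D(0,\hat\mu)$.

(ii) Choose $(q_n)\subset Q\cap\mathbb S_X$ with $\langle s^*,q_n\rangle\to0$ and $\omega(q_n)<\theta$. Choose $\beta>\omega(q_n)$ and $\eta>0$ with $\beta+2\eta=\theta$. Pass to the subsequence given by Lemma 4, and let $(w_j^*)$ be the corresponding functionals. Put $C:=(1+\sup_j\|w_j^*\|)/\eta$, so that $C>1$, and define

$$
T:=\{t\in X^*:\ \|t\|\le C,\ \langle t,q_n\rangle\le1\text{ for all }n\},\qquad a_t^*:=t.
$$

Then $\mathbb B_{X^*}\subset T$. By Lemma 4(a), the functionals $t_j:=-w_j^*/\eta$ also belong to $T$. Set

$$
\hat\mu:=\sum_{j=1}^\infty2^{-j}\delta_{t_j},\qquad\bar c^*:=A^*\hat\mu-s^*.
$$

These are data with slack $s^*$, and (5) reads

$$
g(q)=\langle s^*,q\rangle+\sum_{j=1}^\infty2^{-j}\big[-\langle t_j,q\rangle-1\big]_+. \tag{10}
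$$

We first compute the Lipschitzian bound. Since $\mathbb B_{X^*}\subset T$, every $L_\varepsilon$ is contained in $\mathbb B_X$. On the other hand, $Aq_n\le\mathbf 1$ for all $n$. Moreover, $g(q_n)\to0$ by (10), Lemma 4(b) and dominated convergence. So every $L_\varepsilon$ with $\varepsilon>0$ contains a unit vector, and (8) gives $\operatorname{lip}\mathcal F_D(0,\hat\mu)=1$.

Next we estimate the coderivative norm. Fix $x^*\in\mathbb B_{X^*}$, and take $j$ as in Lemma 4(c). Then $t:=(x^*-w_j^*)/(\beta+\eta)$ belongs to $T$, and

$$
x^*=(\beta+\eta)\,t-\eta\,t_j.
$$

For $q\in L_\varepsilon$ we have $\langle t,q\rangle\le1$, and (10) gives $-\langle t_j,q\rangle\le1+2^j\varepsilon$. Therefore

$$
\langle x^*,q\rangle\le\beta+\eta+\eta(1+2^j\varepsilon)=\theta+2^j\eta\varepsilon.
$$

This inequality extends to $\operatorname{cl}^*L_\varepsilon$. Since $j$ does not depend on $\varepsilon$, we obtain $\langle x^{**},x^*\rangle\le\theta$ for all $x^{**}\in L_*$. As $x^*\in\mathbb B_{X^*}$ was arbitrary, (9) yields $\|D^*\mathcal F_D(0,\hat\mu)\|\le\theta$.

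If $X$ is separable, $T$ is weak\* compact and metrizable. Replacing it by a countable weak\* dense subset that contains all the $t_j$ does not change the sets $L_\varepsilon$. By (8) and (9), it changes neither of the two quantities.

The last assertion follows from (i), from the inequality $\gamma(Q)\le\gamma(Q,s^*)$, and from (ii) with $s^*=0$. $\square$

**Corollary 9.** *The following statements hold.*

(i) *Equality* (2) *holds for all data with slack $s^*$ if and only if $\gamma(Q,s^*)=1$. It holds for all data if and only if $\gamma(Q)=1$.*

(ii) *If $X$ is reflexive,* (2) *holds for all data if and only if $Q\cap\mathbb S_X$ is weakly closed. If $X$ is uniformly convex, this is equivalent to the norm compactness of $Q\cap\mathbb S_X$.*

(iii) *Equality* (2) *holds for all closed convex cones in $X$ and all data if and only if $X$ has the $1$-Schur property. In particular, it always holds in $\ell_1$.*

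**Proof.** Statement (i) follows from Theorem 8, and (iii) follows from (i) and Proposition 2(iii).

For (ii), we may assume $Q\neq\{0\}$. The weak closure of $Q\cap\mathbb S_X$ lies in $Q\cap\mathbb B_X$. By Proposition 2(i), $\gamma(Q)=1$ therefore holds exactly when this closure equals $Q\cap\mathbb S_X$. In a uniformly convex space, a sequence of unit vectors that converges weakly to a unit vector converges in norm. Together with weak sequential compactness, this gives the last equivalence. $\square$

**Remark 2.** Both parts of [4, Theorem 19] follow. Under (A), if the Lipschitzian bound is finite and positive, then (1), (3) and Proposition 2(ii) give

$$
\operatorname{lip}\mathcal F_D(0,\hat\mu)-\|D^*\mathcal F_D(0,\hat\mu)\|\le(1-\gamma(Q))\operatorname{lip}\mathcal F_D(0,\hat\mu)\le(R-r)\Delta.
$$

If $Q\cap\mathbb S_X$ is weak\* closed in $X^{**}$, then $\gamma(Q)=1$ by Proposition 2(i), and (2) holds with no interiority assumption. Outside reflexive spaces, the sufficient conditions of [4] are not necessary even in combination. For instance, $Q=X=\ell_1$ satisfies neither (A) nor the weak\* closedness condition, and yet (2) holds for all data.

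**Remark 3.** For $s^*=0$, every $\theta\in(\gamma(Q),1)$ is attained exactly as the ratio of the two quantities. In the construction above, with the convex index set $T$, replace $\hat\mu$ by $\hat\mu_\tau:=\sum_j2^{-j}\delta_{\tau t_j}$, where $0<\tau\le1$, and put $\bar c^*:=A^*\hat\mu_\tau$. Let $L^\tau_\varepsilon$ be the resulting sets and $d(\tau)$ the resulting coderivative norm. For $\tau'\le\tau$, formula (10) shows that

$$
(\tau'/\tau)L^{\tau'}_\varepsilon\subset L^\tau_\varepsilon\subset L^{\tau'}_\varepsilon\subset\mathbb B_X.
$$

Hence the Lipschitzian bound remains equal to $1$, and $d$ is continuous. We have $d(1)\le\theta$. Also $d(1/C)=1$, because $q_1\in L_0^{1/C}$. So $d(\tau)=\theta$ for some $\tau$.

**Remark 4.** For $s^*=0$, a measure with infinite support is unavoidable in Theorem 8(ii). Suppose that $s^*=0$ and that $\hat\mu$ is a finite combination of Dirac measures, with all weights at least $m>0$. Then (5) gives $(1+\varepsilon/m)^{-1}L_\varepsilon\subset L_0\subset L_*$. By (8) and (9), equality (2) holds for every cone.

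**Example 1** (*Failure of (2) with one constraint*). Let $X=\ell_2$, with orthonormal basis $e_0,e_1,\dots$, and let $k>0$. Consider

$$
Q:=\Big\{x:\ x_n\ge0\text{ for all }n\ge0,\ \ \sum_{n\ge1}x_n^2\le k^2x_0^2\Big\}.
$$

Let $T$ be a singleton, with $a^*:=e_0$, $\bar c^*:=-\sum_{n\ge1}2^{-n}e_n$ and $\hat\mu:=0$. Condition (A) holds for the weakly compact base $\widetilde Q=\{q\in Q:q_0=1\}$, with $r=1$ and $R=\sqrt{1+k^2}$. The point $\mu=1$ is a strong Slater point. We have

$$
L_\varepsilon=\Big\{q\in Q:\ q_0\le1,\ \sum_{n\ge1}2^{-n}q_n\le\varepsilon\Big\}.
$$

For $\varepsilon>0$, this set lies in $R\,\mathbb B_X$ and contains $e_0+ke_n$ for all large $n$. On the other hand, $L_*=L_0=[0,1]e_0$. Therefore

$$
\|D^*\mathcal F_D(0,\hat\mu)\|=1,\qquad\operatorname{lip}\mathcal F_D(0,\hat\mu)=\sqrt{1+k^2}.
$$

By (3) and Proposition 2(ii), $\gamma(Q)=1/\sqrt{1+k^2}$. So the first inequality in (3) is an equality for these data.

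**Example 2** (*Circular cones*). Let $X$ be an infinite-dimensional Hilbert space, $e\in\mathbb S_X$, $0<\alpha<1$, and
$$Q:=\{x:\langle e,x\rangle\ge\alpha\|x\|\}.$$
Testing with $e$ gives $\gamma(Q)\ge\alpha$. If $(e_n)$ is an orthonormal sequence orthogonal to $e$, the unit vectors $\alpha e+\sqrt{1-\alpha^2}\,e_n\in Q$ converge weakly to $\alpha e$. Hence $\gamma(Q)=\alpha$.

In contrast, $\gamma(Q,s^*)=1$ for every nonzero $s^*\in-Q^\circ$. To see this, let $q$ be a weak cluster point of a sequence $(q_n)\subset Q\cap\mathbb S_X$ with $\langle s^*,q_n\rangle\to0$. Then $q\in Q$ and $\langle s^*,q\rangle=0$, so $q$ is not an interior point of $Q$. Thus $\alpha\|q\|=\langle e,q\rangle\ge\alpha$, and $\|q\|=1$.

For these cones, (2) therefore holds whenever the slack is nonzero. With zero slack, the ratio of the coderivative norm to the Lipschitzian bound takes every value in $(\alpha,1)$, by Remark 3.

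**Example 3** (*Positive cones*). For the positive cone of $L_1[0,1]$, integration is a norm-one functional that equals $1$ on $Q\cap\mathbb S_X$. Hence $\gamma(Q)=1$, and (2) always holds.

For the positive cones of $c_0$ and of $\ell_p$, $1<p<\infty$, the canonical basis is weakly null, so $\gamma(Q)=0$. By Theorem 8, no positive multiple of the Lipschitzian bound is a lower bound for the coderivative norm for all data, even among data for which $\mathcal F_D$ is Lipschitz-like. These spaces are Asplund, so by Theorem 7 the coderivative criterion also fails for some data. For $c_0$, such a failure was already exhibited in [4, Remark 5].
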